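# Rectifiable Data and the Diffusion Path

Claude

*Autonomous unpublished manuscript*

## Abstract

Denoising diffusion models (DDMs) replace each step of an exact reverse chain by a Gaussian step. The manifold hypothesis is the usual sufficient condition for analysing them on singular data. This paper proves a converse. Take any probability measure on $\mathbb R^d$, and consider schedules that drive the noise to zero at least geometrically fast. We show that the least total variation error with which Gaussian steps can reproduce the reverse chain equals the mass of the unrectifiable part of the data. The same number is the distance from the data to the distributions whose probability flow has finite bending energy. Behind both identities is a new characterisation of rectifiable measures, which assumes nothing about density, doubling or dimension. We also find a path length that gives the optimal number of steps, with the sharp constant on regular fractals. Reaching noise level $\sigma$ takes $o(\log(1/\sigma))$ steps for data of finite energy, and order $\log^{3/2}(1/\sigma)$ steps for the Cantor distribution.

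## 1 Introduction

A DDM (Sohl-Dickstein et al., 2015; Ho et al., 2020; Song et al., 2021) samples a distribution $\mu$ on $\mathbb R^d$ by removing Gaussian noise in stages. Let $X\sim\mu$ and let $\widetilde B$ be an independent Brownian motion. Indexed by the log signal-to-noise ratio $t\ge0$, the process to be simulated is
$$Y_t=X+\widetilde B_{\sigma_t^2},\qquad \sigma_t=e^{-t/2}.\tag{1}$$
The laws $p_t$ of $Y_t$ form the *diffusion path*, which reaches $\mu$ as $t\to\infty$. One chooses a *discretisation schedule* $0=t_0<t_1<\cdots$ and approximates the law of $Y_{t_{i+1}}$ given $Y_{t_i}$ by a Gaussian.

The approximation is justified when the steps $h_i=t_{i+1}-t_i$ are small. In schedules that work well, however, the steps grow as the data is approached (Karras et al., 2022). Williams, Campbell, Doucet and Syed (2024) attach a cost, an energy and a length to the diffusion path, and use them to learn the schedule. On images they again find growing steps. They also show that a default schedule fails on a mollified Cantor distribution, and they leave the geometric meaning of their quantities to future work.

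This raises a basic question: for which distributions can Gaussian steps follow the diffusion path all the way to the data without slowing down?

We give a complete answer. They are exactly the *rectifiable* distributions, which have a density on countably many $C^1$ manifolds of possibly different dimensions. For any other distribution, the unavoidable error is the mass of the part that is not rectifiable. Low dimension does not suffice, and neither does integer dimension. Rectifiable distributions are also exactly the total variation limits of distributions whose diffusion path has finite energy.

The main work is the necessity. We show that an accurate Gaussian sampler must asymptotically be a Kalman filter, that its covariances must approach orthogonal projections, and that its likelihood then forces the data to have a density of integer dimension.

## 2 The Cost and Energy of the Diffusion Path

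Throughout, $\mu$ is an arbitrary Borel probability measure. We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $H(p,q)=\|\sqrt p-\sqrt q\|_{L^2}$ for the Hellinger distance. The denoiser and its rescaled derivatives are
$$D_t(y)=\mathbb E[X\mid Y_t=y],\qquad \eta_t=\frac{y-D_t}{\sigma_t},\qquad C_t=\nabla D_t,\qquad S_t=\sigma_t\nabla^2D_t .$$
Thus $\eta_t=-\sigma_t\nabla\log p_t$ is the predicted noise, while $C_t$ and $S_t$ are the second and third central moments of $X/\sigma_t$ under the posterior. When no argument is shown, they are evaluated at $Y_t$.

### 2.1 Gaussian Samplers and Fast Schedules

Given a schedule $\mathcal T=(t_i)$, write $Y_i=Y_{t_i}$ and $\sigma_i=\sigma_{t_i}$, and let $\mathbb P$ be the law of the exact chain $(Y_i)$.

**Definition 2.1.** A *Gaussian sampler* is a law $\mathbb Q$ under which $Y_0$ has a positive density and each $Y_{i+1}$, given $Y_0,\dots,Y_i$, is a non-degenerate Gaussian. Its mean and covariance may be arbitrary measurable functions of the whole past.

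**Definition 2.2.** An infinite schedule is *fast* if $\inf_ih_i>0$.

**Example 2.1 (Moment matching).** The Gaussian closest in KL divergence to a step from $t$ to $t+h$ has mean and covariance
$$e^{-h}Y_t+(1-e^{-h})D_t,\qquad \sigma_t^2(1-e^{-h})\big[e^{-h}I+(1-e^{-h})C_t\big].$$
Replacing $C_t$ by $0$ or by $I$ gives the analogues of the two fixed variances of Ho et al. (2020).

We compare $\mathbb P$ and $\mathbb Q$ as laws of whole chains. Up to a constant, $\mathrm{KL}(\mathbb P\|\mathbb Q)$ is the variational training objective. On a fast schedule $X=\lim Y_i$, so $\mathrm{TV}(\mathbb P,\mathbb Q)$ also bounds the error of the output against $\mu$ itself, with no early stopping.

### 2.2 The Incremental Cost of a Gaussian Step

Let $\mathcal L(t,t')$ be the expected KL divergence of the exact step from $t$ to $t'$ relative to the Gaussian of Example 2.1. By the chain rule,
$$\min_{\mathbb Q}\mathrm{KL}(\mathbb P\|\mathbb Q)=\sum_i\mathcal L(t_i,t_{i+1}).\tag{2}$$
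The incremental cost is controlled by the *local cost* $\delta(t)=\mathbb E|S_t|^2$.

**Theorem 2.1.** For every $\mu$, $t\ge0$ and $h>0$,
$$\mathcal L(t,t+h)\le\frac{h^2e^{2h}}4\int_t^{t+h}\delta(s)\,\mathrm ds.\tag{3}$$
The function $\delta$ is bounded and Lipschitz, and for $h\le1$,
$$\mathcal L(t,t+h)=\tfrac1{12}\delta(t)h^3+O(h^4).\tag{4}$$
All implicit constants depend only on $d$.

### 2.3 The Energy of the Predictor

The probability flow ODE is $\mathrm dy/\mathrm d\sigma=\eta$. Its trajectories have rescaled acceleration $\kappa_t=\sigma\,\mathrm d^2y/\mathrm d\sigma^2$, and an Euler step of size $h$ misses the trajectory by $\sigma|\kappa_t|h^2/8$ to leading order. We define the *energy*
$$\mathcal E(\mu)=\int_0^\infty\mathbb E|\kappa_t|^2\,\mathrm dt .$$
This is a transport analogue of the predictor-optimised cost of Williams et al. (2024), who measure the same discrepancy by a Stein divergence. It is tied exactly to the cost of Gaussian steps.

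**Proposition 2.1.** For every $\mu$,
$$2\,\mathbb E|\kappa_t|^2=\delta(t)+\frac{\mathrm d}{\mathrm dt}\mathbb E\operatorname{Tr}C_t^2.\tag{5}$$
Hence $\mathcal E(\mu)<\infty$ if and only if $\int_0^\infty\delta<\infty$. In that case the sum (2) is finite for every schedule with bounded steps, and it can be made arbitrarily small on a schedule with $h_i\to\infty$.

Both results are proved in Appendix A.

## 3 Rectifiability and Optimal Schedules

### 3.1 The Rectifiable Part of the Data

**Definition 3.1.** A measure is *$k$-rectifiable* if it is absolutely continuous with respect to the Hausdorff measure $\mathcal H^k$ and is concentrated on countably many $k$-dimensional $C^1$ submanifolds. It is *rectifiable* if it is a sum of $k$-rectifiable measures over $k=0,\dots,d$.

A finite measure $\nu$ is $k$-rectifiable if and only if $\lim_{\rho\to0}\nu(B(x,\rho))/\rho^k$ exists in $(0,\infty)$ for $\nu$-almost every $x$ (Preiss, 1987; Mattila, 1995, Chapters 16–17). Put
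$$R_\mu=\Big\{x:\ \lim_{\rho\to0}\frac{\mu(B(x,\rho))}{\rho^k}\text{ exists in }(0,\infty)\text{ for some }k\in\{0,\dots,d\}\Big\}.$$
By this theorem and the Besicovitch differentiation theorem, $R_\mu$ is, up to null sets, the largest set on which $\mu$ is rectifiable.

### 3.2 The Distributions that Admit Fast Schedules

Our main result equates a sampling error, an energy condition and a geometric quantity.

**Theorem 3.1.** For every probability measure $\mu$ on $\mathbb R^d$,
$$\inf_{\mathcal T\text{ fast}}\ \inf_{\mathbb Q\text{ Gaussian}}\mathrm{TV}(\mathbb P,\mathbb Q)\;=\;\inf_{\nu:\ \mathcal E(\nu)<\infty}\mathrm{TV}(\mu,\nu)\;=\;1-\mu(R_\mu).\tag{6}$$
The first infimum is unchanged if we allow only Markov samplers and schedules with $h_i\to\infty$.

In particular, finite energy implies rectifiability. Every rectifiable distribution can be sampled to any accuracy with steps that grow without bound, with no condition on curvature, on the density or on moments. If $\mu(R_\mu)=0$, every Gaussian sampler on every fast schedule is singular to the exact chain, however it is trained.

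The obstruction can be detected along a single trajectory. Let $\alpha_i$ be the Hellinger distance from the law of $Y_{i+1}$ given $Y_i$ to the set of Gaussians.

**Theorem 3.2.** Suppose $0<\inf h_i\le\sup h_i<\infty$. For every $\mu$, almost surely,
$$\sum_i\alpha_i^2<\infty\quad\Longleftrightarrow\quad X\in R_\mu.\tag{7}$$

This can be read as a Bernstein–von Mises theorem together with its converse. The left side mentions no plane and no dimension. Both arise from the dynamics. For Gaussian data, $C_t$ solves $\dot C=C-C^2$, whose fixed points are the orthogonal projections, and square-summable errors still force the sampler's covariances towards these fixed points. The proofs are in Appendices B and C.

### 3.3 Path Length and the Number of Steps

On unrectifiable data the schedule must slow down. To quantify this, let $T_\varepsilon(L)$ be the least number of steps in which a Gaussian sampler can reach $t=L$ with $\mathrm{KL}(\mathbb P\|\mathbb Q)\le\varepsilon$. Define the *length*
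$$\Lambda(L)=\int_0^L\delta(t)^{1/3}\,\mathrm dt.$$

**Theorem 3.3.** Fix $d$ and $\varepsilon>0$. As $L\to\infty$, uniformly in $\mu$,
$$T_\varepsilon(L)=\frac{\Lambda(L)^{3/2}}{\sqrt{12\varepsilon}}+o(L^{3/2}).\tag{8}$$
This is attained by taking equal increments of $\int(\delta+L^{-1/4})^{1/3}$. Moreover:

1. If $\mathcal E(\mu)<\infty$, then $T_\varepsilon(L)=o(L)$.
2. If $\mu(B(x,\rho))\asymp\rho^s$ for all $x\in\operatorname{supp}\mu$ and $\rho\le1$, with $s\notin\mathbb Z$, then $\Lambda(L)\asymp L$ and $T_\varepsilon(L)\asymp L^{3/2}$.

The constant-speed principle of Williams et al. (2024) therefore holds for the true variational error, with a cube root in place of their square root and without their assumption of a perfect corrector.

### 3.4 Related Work

Many analyses of DDMs assume low-dimensional or manifold structure, including De Bortoli (2022), Potaptchik et al. (2024), Chen et al. (2026) and Alieva et al. (2026). We know of no earlier result that deduces such structure from the accuracy of a sampler. Wainwright (2026) constructs data-dependent schedules with KL guarantees. Akhtar et al. (2026) prove that moment matching has path KL error $O(T^{-2})$ on bounded data, with a constant cubic in the terminal signal-to-noise ratio. Theorem 2.1 refines their rate to one that is uniform across scales. Wu and Verdú (2011) study the small-noise behaviour of $\mathbb E\operatorname{Tr}C_t$, including its oscillation for the Cantor distribution.

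Square-function criteria for rectifiability go back to Jones (1990). Those of Tolsa (2015) and Azzam and Tolsa (2015) assume density bounds, and that of Azzam, Tolsa and Toro (2020) assumes pointwise doubling. The closest to Theorem 3.2 is due to Dąbrowski (2021), who needs neither. His criterion fixes $k$ in advance and compares $\mu$ itself with flat $k$-dimensional measures in Wasserstein distance. Ours sees $\mu$ only after smoothing and compares it with arbitrary Gaussians, so flatness and integer dimension are conclusions. Our proof uses Preiss's theorem and the martingale form of Kakutani's dichotomy (Kakutani, 1948; Kabanov et al., 1977).

## 4 Examples

### 4.1 The Cantor Distribution

The Cantor distribution satisfies part 2 of Theorem 3.3 with $s=\log2/\log3$. Reaching noise $\sigma$ takes order $\log^{3/2}(1/\sigma)$ steps, so the average step must shrink like $\log^{-1/2}(1/\sigma)$. On a fast schedule, every Gaussian sampler has total variation error one.

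### 4.2 Integer Dimension Is Not Enough

The natural measure on the four-corner Cantor set in the plane satisfies $\mu(B(x,\rho))\asymp\rho$, just as a segment does. It is purely unrectifiable (Mattila, 1995), so the error in (6) is one, whereas for the segment it is zero.

Even full dimension is not enough. Let $X\in[0,1]$ have independent binary digits, the $n$th equal to $1$ with probability $\frac12+\frac1{4\sqrt n}$. Its law has dimension one and no atoms, and it is singular by Kakutani's theorem. Again $\mu(R_\mu)=0$.

### 4.3 Scalar Variances

In Appendix C.3, the dimension of $\mu$ at $X$ is identified with the rank of a spectral projection of the sampler's covariance. For scalar covariances this rank is $0$ or $d$. On a fast schedule, such samplers can therefore follow the reverse chain only on the atomic and absolutely continuous parts of the data.

## 5 Discussion

Gaussian steps can traverse the whole diffusion path at a geometric rate exactly when the data satisfies the manifold hypothesis in its measure-theoretic form. The energy of the path detects the same property.

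There are three limitations. The lower bounds concern the law of the chain, and they do not rule out an accurate output from an inaccurate chain. The results of Section 3 are asymptotic as the noise vanishes, in fixed dimension. Finally, the samplers that approach the infimum in (6) use the exact denoiser of a finite-energy approximation to $\mu$, and we do not address how it is learned.

## A Analysis of the cost and energy

### A.1 Preliminaries

The letter $c$ denotes positive constants that may change from line to line.

**Moments.** The vector $W_t=(Y_t-X)/\sigma_t$ is standard Gaussian and independent of $X$. The quantities $\eta_t,C_t,S_t$ are polynomials in the posterior moments of $W_t$, and so are their derivatives under $\sigma_t\nabla$ and $\partial_t$. By Jensen's inequality, each is bounded in every $L^p$ with $p<\infty$, uniformly in $t$ and $\mu$. Differentiating $\delta(t)=\mathbb E|S_t(X+\sigma_tW)|^2$ then shows that $\delta$ is bounded and Lipschitz.

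**Filtering.** In the time variable $\gamma=e^t$, the process $Y_t/\sigma_t^2$ is $\gamma X$ plus a Brownian motion. The filtering equations (Liptser and Shiryaev, 2001), also familiar from stochastic localisation (Eldan, 2013), give a Brownian motion $B$ in the filtration of $Y$ such that
$$\mathrm dY=(D-Y)\,\mathrm dt+\sigma\,\mathrm dB,\qquad \mathrm dD=\sigma C\,\mathrm dB,\qquad \mathrm dC=(C-C^2)\,\mathrm dt+S\,\mathrm dB.\tag{9}$$

**Refinement.** Given the chain $(Y_i)$, the values of $Y$ at intermediate times follow Gaussian bridges that do not depend on $\mu$. Append the same bridges to a Gaussian sampler. Given the past, the inserted values and the next endpoint are jointly Gaussian, so they can be generated in chronological order by Gaussian steps. Thus every Gaussian sampler extends to any refinement of its schedule, with the same total variation and KL errors.

### A.2 Proof of Theorem 2.1

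Condition on $Y_t$ and replace the posterior of $X$ by $\mathcal N(D_t,\sigma_t^2C_t)$. The continuation of $Y$ then has drift $\bar D-Y$, where
$$\mathrm d\bar C=(\bar C-\bar C^2)\,\mathrm ds,\qquad \mathrm d\bar D=\bar C\big(\mathrm dY-(\bar D-Y)\,\mathrm ds\big),\qquad(\bar D_t,\bar C_t)=(D_t,C_t).$$
Its endpoint has the law in Example 2.1. The endpoint is sufficient for $X$, so the KL divergence between the endpoints equals that between the paths. With $U=(D-\bar D)/\sigma$, Girsanov's theorem gives the mismatched estimation formula (Verdú, 2010)
$$\mathcal L(t,t+h)=\frac12\int_t^{t+h}\mathbb E|U_s|^2\,\mathrm ds.$$

Put $V=C-\bar C$. Then $U_t=0$, $V_t=0$, and by (9),
$$\mathrm dU=(\tfrac12I-\bar C)U\,\mathrm ds+V\,\mathrm dB,\qquad \mathrm dV=(V-CV-V\bar C)\,\mathrm ds+S\,\mathrm dB.$$
Itô's formula yields
$$\tfrac{\mathrm d}{\mathrm ds}\mathbb E|V|^2=\delta(s)+2\mathbb E|V|^2-2\mathbb E\operatorname{Tr}[(C+\bar C)V^2],$$
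$$\tfrac{\mathrm d}{\mathrm ds}\mathbb E|U|^2=\mathbb E|V|^2+\mathbb E|U|^2-2\mathbb E\langle U,\bar CU\rangle.$$
The last term in each line is non-positive. Grönwall's inequality gives $\mathbb E|U_s|^2\le(s-t)e^{2h}\int_t^{t+h}\delta$, which proves (3).

Now let $h\le1$. The matrix $\bar C_s$ is determined by $Y_t$ and satisfies $0\preceq\bar C_s\preceq\max(1,|C_t|)I$. The Burkholder–Davis–Gundy inequality gives $\|V_s\|_{L^p}=O((s-t)^{1/2})$, and then $\|U_s\|_{L^p}=O(s-t)$. By Hölder's inequality, the first derivative above is $\delta(t)+O(s-t)$, and the second is $\delta(t)(s-t)+O((s-t)^2)$. Integrating proves (4). ∎

### A.3 Proof of Proposition 2.1

Let $S[I]_i=\sum_jS_{ijj}$. At fixed $y$,
$$\sigma\partial_\sigma D=\operatorname{Cov}\big(X,|X-y|^2/\sigma^2\,\big|\,Y_t=y\big)=\sigma(S[I]-2C\eta).$$
Moving along the flow adds $\sigma C\eta$. Since $\kappa=-\mathrm dD/\mathrm d\sigma$ along the flow, $-\kappa=S[I]-C\eta$.

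Rescale space so that $\sigma=1$, and write $\operatorname{div}_pv=\operatorname{div}v-\langle\eta,v\rangle$. The coordinates of $-\kappa$ are obtained by applying $\operatorname{div}_p$ to the columns of $C$. Two integrations by parts, justified by the moment bounds, give Bochner's identity
$$\mathbb E(\operatorname{div}_pv)^2=\mathbb E\operatorname{Tr}[(\nabla v)^2]+\mathbb E\langle v,(\nabla\eta)v\rangle.$$
See Ledoux (2016) for related computations. Since $\nabla\eta=I-C$ and $S$ is symmetric, summing over columns gives
$$\mathbb E|\kappa|^2=\delta+\mathbb E\operatorname{Tr}(C^2-C^3).$$
By (9), $\frac{\mathrm d}{\mathrm dt}\mathbb E\operatorname{Tr}C^2=\delta+2\mathbb E\operatorname{Tr}(C^2-C^3)$. This proves (5). The equivalence follows because $\mathbb E\operatorname{Tr}C_t^2$ is bounded.

Suppose $\int\delta<\infty$. By (3), the sum (2) is finite when the steps are bounded. Given $\varepsilon>0$, choose $s_m\uparrow\infty$ with $\int_{s_m}^\infty\delta\le\varepsilon2^{-m}m^{-2}e^{-2m}$. Take a sufficiently small constant step while $t_i<s_1$, and take $h_i=m$ when $t_i\in[s_m,s_{m+1})$. Then $h_i\to\infty$, and (3) bounds the sum by $\varepsilon$. ∎

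### A.4 Proof of Theorem 3.3

Let $\rho=L^{-1/4}$, and note that $\Lambda(L)\le cL$.

For the lower bound, take a sampler with $T$ steps and error at most $\varepsilon$. Refine its schedule to mesh at most $\rho$, using $T'\le T+L/\rho$ steps. By Theorem 2.1,
$$(12\mathcal L(t_i,t_{i+1}))^{1/3}=\int_{t_i}^{t_{i+1}}\delta^{1/3}+O(\rho^{1/3}h_i).$$
Summing and applying Hölder's inequality gives $\Lambda(L)-c\rho^{1/3}L\le(12\varepsilon)^{1/3}T'^{2/3}$, as required.

For the upper bound, let $\Lambda_\rho=\int_0^L(\delta+\rho)^{1/3}$, so that $\rho^{1/3}L\le\Lambda_\rho\le\Lambda(L)+\rho^{1/3}L$. Divide this integral into $T=\lceil\Lambda_\rho^{3/2}/\sqrt{12\varepsilon}\rceil$ equal parts. Then $h_i\le\sqrt{12\varepsilon/(\rho L)}=o(\rho)$. For large $L$, Theorem 2.1 gives
$$12\mathcal L(t_i,t_{i+1})\le h_i^3\min_{[t_i,t_{i+1}]}(\delta+\rho)\le(\Lambda_\rho/T)^3.$$
The total cost is at most $\varepsilon$, which proves (8). Part 1 follows from Proposition 2.1.

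For part 2 it suffices to show that $\liminf_{t\to\infty}\delta(t)>0$. Otherwise there are $t_n\to\infty$ and $x_n\in\operatorname{supp}\mu$ with $\mathbb E|S_{t_n}(x_n+\sigma_{t_n}W)|^2\to0$. The measures $\sigma_{t_n}^{-s}\mu(x_n+\sigma_{t_n}\cdot)$ have uniform polynomial growth. A subsequence converges vaguely to a measure $\nu$ with $\nu(B(0,r))\asymp r^s$ for all $r>0$.

By Fatou's lemma, $\nabla^3\log(\nu*\mathcal N(0,I))=0$. Thus $e^{-|x|^2/2}\nu$ has a quadratic cumulant generating function, and is a multiple of a possibly degenerate Gaussian. Its support contains $0$, so $s$ must be an integer, a contradiction. ∎

## B Finite-energy approximation of rectifiable data

Fix $\lambda=1/160$. A *patch* is the image of the uniform law on a closed cube $Q\subset\mathbb R^k$ under $s\mapsto(s,f(s))$, in some Euclidean coordinates, where $f:\mathbb R^k\to\mathbb R^{d-k}$ is $\lambda$-Lipschitz and compactly supported. For $k=0$ it is a point mass.

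**Lemma B.1.** Finite mixtures of patches with disjoint supports have finite energy. They are dense in total variation among rectifiable probability measures.

*Proof.* We begin with density. A $C^1$ manifold is locally a graph of arbitrarily small slope. So all but an arbitrarily small part of a rectifiable measure lies on finitely many disjoint compact sets, each contained in a graph as above, on which the measure projects to an $L^1$ density. Approximate each density by a step function on disjoint closed cubes in a small neighbourhood of the projected set. The resulting patches have disjoint supports, and normalising gives the approximation.

For the energy, we bound $\delta(t)$ when $\sigma=\sigma_t$ is small. Write $X=(s,f(s))$ in its patch, and $W_t=W=(w,w')$.

The event that $\operatorname{dist}(s,\partial Q)<\sqrt\sigma$ or $|W|>\sigma^{-1/4}$ has probability $O(\sqrt\sigma)$. By Cauchy–Schwarz it contributes $O(\sigma^{1/4})$ to $\delta$. Off this event, the mixture agrees on $B(X,\sqrt\sigma)$ with a multiple of the image of Lebesgue measure on all of $\mathbb R^k$. For both measures, the complement of this ball contributes $O(e^{-c/\sigma})$ to the posterior moments. These errors are integrable in $t$, so we may compute $S$ for the latter measure.

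Put $F(v)=(f(s+\sigma v)-f(s))/\sigma$. The rescaled posterior is the law of $(v,F(v))$, where $v$ has density proportional to
$$\exp\big(-\tfrac12|v-w|^2+\langle F(v),w'\rangle-\tfrac12|F(v)|^2\big).$$
Let $J=(\nabla f*\mathcal N(0,\sigma^2I))(s)$, and replace $F$ by $F_\theta(v)=Jv+\theta(F(v)-Jv)$ for $\theta\in[0,1]$. At $\theta=0$ the law is Gaussian, so $S=0$.

Since $|F_\theta(v)|\le\lambda|v|$, the last two terms in the exponent have total size at most $2\lambda(|v-w|^2+|W|^2)$. The normalised density is therefore at most $c\exp(4\lambda|W|^2-|v-w|^2/4)$. Hence moments of order at most three are bounded by $ce^{5\lambda|W|^2}$, and their $\theta$-derivatives by
$$ce^{10\lambda|W|^2}\int|F(v)-Jv|\,e^{-|v-w|^2/5}\,\mathrm dv.$$
As $S$ is a cubic polynomial in these moments, $|S|$ obeys the last bound with $20\lambda$ in place of $10\lambda$. Squaring, applying Cauchy–Schwarz and averaging over $W$ gives
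$$\mathbb E_W|S|^2\le c\int|F(v)-Jv|^2e^{-|v|^2/9}\,\mathrm dv.\tag{10}$$

We finish with the Fourier proof of Dorronsoro's (1985) inequality. As a function of $s$, $F(v)-Jv$ is obtained from $f$ by a multiplier of modulus
$$\sigma^{-1}\big|e^{\mathrm i\sigma\langle v,\omega\rangle}-1-\mathrm i\sigma\langle v,\omega\rangle e^{-\sigma^2|\omega|^2/2}\big|\le c(1+|v|^2)\min(\sigma|\omega|^2,\sigma^{-1}).$$
The square of the minimum integrates to $|\omega|^2$ against $\mathrm d\sigma/\sigma$. By Plancherel's theorem, the integral of (10) against $\mathrm ds\,\mathrm d\sigma/\sigma$ is at most $c\|\nabla f\|_{L^2}^2$. Thus $\int\delta<\infty$, and Proposition 2.1 applies. ∎

## C Gaussian steps force rectifiability

### C.1 Two martingale facts

Let $\mathcal F_n=\sigma(Y_0,\dots,Y_n)$. The laws $\mathbb P$ and $\mathbb Q$ are equivalent on each $\mathcal F_n$. Let $\ell_n=\mathrm d\mathbb Q/\mathrm d\mathbb P$ on $\mathcal F_n$, and let $H_i$ be the Hellinger distance between their conditional laws for the next step given $\mathcal F_i$.

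**(K)** $\mathbb P$-almost surely, $\ell_n$ has a finite limit, and $\Omega_{\mathbb Q}:=\{\lim\ell_n>0\}$ coincides with $\{\sum H_i^2<\infty\}$. The restriction of $\mathbb P$ to $\Omega_{\mathbb Q}$ is absolutely continuous with respect to $\mathbb Q$, and its restriction to the complement is singular to $\mathbb Q$. This holds for any two locally equivalent laws (Kabanov et al., 1977; Shiryaev, 1996, §VII.6).

**(M)** In any filtration, let $v_j$ be adapted, and let $\zeta_j$ be standard Gaussian, independent of the past at time $j$ and measurable at time $j+1$. Let $\theta\in(0,1)$. Almost surely on $\{v\in\ell^2\}$, the series $\sum\langle v_j,\zeta_j\rangle$ converges, and
$$\sum_j|v_j|^2\Big(\sum_{l\ge j}\theta^{l-j}|\zeta_l|\Big)^2<\infty.$$
To see this, multiply $v_j$ by the indicator of $\sum_{i\le j}|v_i|^2\le M$. The first series becomes an $L^2$-bounded martingale and the second has finite mean. Then let $M\to\infty$.

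### C.2 Rigidity of two consecutive Gaussian steps

The next lemma says that two Gaussian steps which approximate a Gaussian channel must be nearly jointly Gaussian. It is essential that the bound is of order $\epsilon^2$, with no logarithmic loss.

Let $\Gamma$ be symmetric with spectrum in $[1/M,M]$, and put $K=\Gamma(\Gamma+I)^{-1}$. Let $Z\sim\mathcal N(0,\Gamma)$, and let $A,A'$ be obtained by adding independent standard Gaussians to $Z$. Then $A$ has density $g=\mathcal N(0,\Gamma+I)$, and $Z$ given $A=a$ has density $k_a=\mathcal N(Ka,K)$. Write $\varphi$ for the standard Gaussian density.

**Lemma C.1.** Let $f$ be any probability density, and let $n_a=\mathcal N(m_a,\Sigma_a)$ be a measurable family of non-degenerate Gaussians. Let $\epsilon$ be the Hellinger distance between $f(z)\varphi(a-z)$ and $g(a)n_a(z)$. Then
$$\int\min\big(1,|m_a-Ka|^2+|\Sigma_a-K|^2\big)\,g(a)\,\mathrm da\le c(d,M)\,\epsilon^2.$$

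*Proof.* We may assume that $\epsilon$ is small. For a quadratic polynomial $q$, put $\|q\|_z=|q(z)|+|\nabla q(z)|+|\nabla^2q|$, so that $\|q\|_{z'}\le(1+|z-z'|)^2\|q\|_z$. Let
$$q_a=\tfrac12\log(n_a/k_a),\qquad\beta(a)=\min(1,\|q_a\|_{Ka}).$$
Since $2\nabla^2q_a=K^{-1}-\Sigma_a^{-1}$ and $2\nabla q_a(Ka)=\Sigma_a^{-1}(m_a-Ka)$, it suffices to prove $\int\beta^2g\le c\epsilon^2$.

With $\phi=\sqrt{f/\mathcal N(0,\Gamma)}$, we have $\epsilon^2=\mathbb E|\phi(Z)-e^{q_A(Z)}|^2$. Hence the symmetric function
$$\chi(a,a')^2=\mathbb E\big[\,|e^{q_a(Z)}-e^{q_{a'}(Z)}|^2\,\big|\,A=a,A'=a'\big]$$
satisfies $\mathbb E\chi(A,A')^2\le4\epsilon^2$.

Given $(a,a')$, $Z$ is Gaussian with covariance $K'=K(K+I)^{-1}$ and mean $\bar z=Ka+K'(a'-Ka)$. If $\|q_{a'}\|_{\bar z}\le1$, then $|e^{q_a}-e^{q_{a'}}|\ge c\min(1,|q_a-q_{a'}|)$ on $B(\bar z,1)$. By compactness of the unit sphere in the space of quadratics,
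$$\|q_{a'}\|_{\bar z}\le1\quad\Longrightarrow\quad\min(1,\|q_a-q_{a'}\|_{\bar z})\le c\chi(a,a').\tag{11}$$
It follows that, for all $a,a'$,
$$\beta(a)\le(1+|\bar z-Ka|)^2\big[(1+|\bar z-Ka'|)^2\beta(a')+c\chi(a,a')\big].\tag{12}$$
Indeed, (12) is trivial if the square bracket is at least one, and otherwise it follows from (11).

*One good point.* Let $\pi_a(z)\propto f(z)\varphi(a-z)$. By Markov's inequality there is $a_0\in B(0,1)$ with
$$\mathbb E[\chi(A,a_0)^2\mid A'=a_0]\le c\epsilon^2,\qquad\mathrm{TV}(n_{a_0},\pi_{a_0})\le c\epsilon.$$
Put $q=q_{a_0}$. We first claim that $\|q\|_0\to0$ as $\epsilon\to0$, uniformly over the data of the lemma. Take a sequence with $\epsilon\to0$ along which $\Gamma$ and $a_0$ converge. Then $f*\varphi\to g$ in total variation, so $f\to\mathcal N(0,\Gamma)$ weakly, by characteristic functions. Thus $\pi_{a_0}$, and hence $n_{a_0}$, converges weakly to $k_{a_0}$. The Gaussian parameters converge, which proves the claim.

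On a subset $B'$ of $B(0,1)$ with at least half its volume, $\chi(a,a_0)\le c\epsilon$. By (11), $\|q_a-q\|_0\le c\epsilon$ there. Expanding the normalisation $\int e^{2q_a}k_a=1$ gives
$$\Big|\int q\,k_a\Big|\le c(\epsilon+\|q\|_0^2),\qquad a\in B'.$$
The integral equals $q(Ka)+\frac12\operatorname{Tr}(K\nabla^2q)$. This is a quadratic in $a$ which determines $q$ through a bounded linear map. By Remez's inequality, a quadratic is controlled by its supremum on $B'$. Hence $\|q\|_0\le c(\epsilon+\|q\|_0^2)$, and the claim gives $\|q\|_0\le c\epsilon$.

*Bounded sets.* Taking $a'=a_0$ in (12) gives $\int_{|a|\le R}\beta^2g\le c_R\epsilon^2$ for every $R$.

*Tails.* Given $A=a$, the density of $A'$ is bounded below on $B(Ka,1)$. For $a'$ in this ball, $|\bar z-Ka|\le1$ and $|\bar z-Ka'|\le c(1+|a|)$. Averaging the square of (12) over the ball gives
$$\beta(a)^2\le c(1+|a|)^4\int_{B(Ka,1)}\beta^2+c\,\mathbb E[\chi(a,A')^2\mid A=a].$$
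The matrix $K$ commutes with $\Gamma$ and has operator norm at most $M/(M+1)$. Therefore $g(a)\le ce^{-|a|^2/c}g(a')$ for $a'$ in the same ball, and
$$\int_{|a|>R}\beta^2g\le c\int_{|a|>R}(1+|a|)^4e^{-|a|^2/c}\,\mathrm da\cdot\int\beta^2g+c\epsilon^2.$$
Choose $R$ so that the coefficient of $\int\beta^2g$ is at most $1/2$, and add the estimate for $|a|\le R$. ∎

### C.3 From a Gaussian sampler to a density

**Proposition C.1.** Suppose $0<\inf h_i\le\sup h_i<\infty$, and let $\mathbb Q$ be a Gaussian sampler. Then $X\in R_\mu$, $\mathbb P$-almost surely on $\Omega_{\mathbb Q}$.

*Proof.* All pathwise statements below hold $\mathbb P$-almost surely on $\Omega_{\mathbb Q}$. By (K), anything that holds $\mathbb Q$-almost surely may be used there.

Put $r_i=e^{h_i}$, $\theta_i=r_i^{-1/2}$, $\theta=\sup\theta_i<1$ and $\tau_i^2=\sigma_i^2/(r_i-1)$. Given $Y_i$, observing $Y_{i+1}$ is equivalent to observing
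$$O_i=\frac{r_iY_{i+1}-Y_i}{r_i-1}=X+\tau_iN_i.$$
Under $\mathbb P$, the $N_i$ are independent standard Gaussians, independent of $(X,Y_0)$. Write the law of $O_i$ given $\mathcal F_i$ under $\mathbb Q$ as
$$\mathcal N(m_i,\ \sigma_i^2G_i+\tau_i^2I),$$
where $G_i$ is symmetric but need not be positive. The sampler acts as if $X\sim\mathcal N(m_i,\sigma_i^2G_i)$.

**Step 1: the sampler is asymptotically a Kalman filter.** Let $\Phi_i(G)=r_iG(I+(r_i-1)G)^{-1}$. Define the deviations $\Delta_i,u_i$ from the Kalman update by
$$G_{i+1}=\Phi_i(G_i)+\Delta_i,\qquad m_{i+1}=m_i+(1-r_i^{-1})\Phi_i(G_i)(O_i-m_i)+\sigma_{i+1}u_i.\tag{13}$$
We claim that $\Delta,u\in\ell^2$.

Under $\mathbb P$, the conditional characteristic function of $O_i$ has modulus at most $e^{-1/2}$ at frequencies of norm $1/\tau_i$. Since $H_i\to0$, this gives $\liminf\lambda_{\min}(G_i)\ge0$.

Let $\bar O$ be the precision-weighted mean of $O_i$ and $O_{i+1}$. Put $\bar\tau^{-2}=\tau_i^{-2}+\tau_{i+1}^{-2}$ and $s^2=\tau_i^2-\bar\tau^2$. Under $\mathbb P$, $O_i-\bar O\sim\mathcal N(0,s^2I)$ is independent of $(\bar O,\mathcal F_i)$. Conditionally on $\mathcal F_i$, apply Lemma C.1 in the coordinates
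$$a=(O_i-m_i)/s,\qquad z=(\bar O-m_i)/s,\qquad\text{with }\ \Gamma=(\sigma_i^2G_i+\bar\tau^2I)/s^2.$$
Under the reference law $g(a)k_a(z)$, the pair $(O_i,O_{i+1})$ is Gaussian with common mean $m_i$, covariances $\sigma_i^2G_i+\tau_i^2I$ and $\sigma_i^2G_i+\tau_{i+1}^2I$, and cross-covariance $\sigma_i^2G_i$. So $k_a$ corresponds to (13) with $\Delta_i=0$ and $u_i=0$.

All of $s,\bar\tau,\tau_i,\tau_{i+1}$ are comparable to $\sigma_i$. Hence there is $c_0>0$ such that, whenever $-c_0I\preceq G_i\preceq MI$,
$$\mathbb E_{\mathbb Q}\big[\min(1,|\Delta_i|^2+|u_i|^2)\mid\mathcal F_i\big]\le c_M\epsilon_i^2,$$
where $\epsilon_i$ is the conditional Hellinger distance for two steps. Applying (K) to $(\mathcal F_{2i})$ and to $(\mathcal F_{2i+1})$ gives $\sum\epsilon_i^2<\infty$. By the conditional Borel–Cantelli lemma under $\mathbb Q$, for every integer $M$,
$$\sum_i\mathbf 1\{G_i\preceq MI\}\min(1,|\Delta_i|^2+|u_i|^2)<\infty.\tag{14}$$

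By Fatou's lemma, $\operatorname{Tr}C_{t_i}$ is bounded along a subsequence. Along it, the centred conditional laws of $O_i/\sigma_i$ under $\mathbb P$ are tight. Since $H_i\to0$, we get $G_i\preceq MI$ infinitely often for some $M\ge2$. The scalar map $\Phi_i$ is increasing and $\Phi_i(M)\le M-c$. By (13) and (14), $G_i\preceq MI$ then holds for all large $i$. Now (14) proves the claim.

**Step 2: the covariances approach projections.** Let $\lambda_i$ be the $j$th largest eigenvalue of $G_i$, for a fixed $j$. By Weyl's inequality, $|\lambda_{i+1}-\Phi_i(\lambda_i)|\le|\Delta_i|$.

If $\lambda_i\to0$, then eventually $(1+c)|\lambda_i|\le|\lambda_{i+1}|+|\Delta_i|$. Iterating towards infinity and using Young's convolution inequality gives $(\lambda_i)\in\ell^2$.

Otherwise, $\lambda_i\ge\lambda_*$ infinitely often for some $\lambda_*\in(0,1)$. Since $\Phi_i(\lambda_*)\ge\lambda_*+c$, this holds for all large $i$. The identity
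$$\Phi_i(\lambda)-1=\frac{\lambda-1}{1+(r_i-1)\lambda}$$
then gives a uniform contraction towards $1$, so $(\lambda_i-1)\in\ell^2$.

Thus $(G_i-P_i)\in\ell^2$, where $P_i$ is the spectral projection of $G_i$ for $(1/2,\infty)$. Replace $G_i$ by $P_i$ for all $i$. On $\Omega_{\mathbb Q}$ this changes $(H_i)$ by an $\ell^2$ sequence, so by (K) it can only enlarge $\Omega_{\mathbb Q}$. We may therefore assume $G_i=P_i$.

Now $\Phi_i(P_i)=P_i$. Step 1, applied to this sampler, shows that $\Delta_i=P_{i+1}-P_i$ and $u_i$ are square summable. In particular, the rank of $P_i$ is eventually a constant $k$.

**Step 3: the data point lies close to the planes.** Put $\xi_i=(X-m_i)/\sigma_i$ and $b_i=(I-P_i)\xi_i$. Let $\zeta_i=(\sigma_i^2P_i+\tau_i^2I)^{-1/2}(O_i-m_i)$. Under $\mathbb Q$, it is standard Gaussian and independent of $\mathcal F_i$. Equation (13) becomes
$$\xi_i=\theta_i(\xi_{i+1}+u_i)+\sqrt{1-\theta_i^2}\,P_i\zeta_i.\tag{15}$$
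Since $\sigma_iN_i\to0$ and $\sigma_i\zeta_i\to0$, we have $\sigma_i\xi_i\to0$. Iterating (15) gives $|\xi_j|\le\sum_{l\ge j}\theta^{l-j}(|u_l|+|\zeta_l|)$. By (M), for every $(\mathcal F_j)$-adapted sequence $v$,
$$v\in\ell^2\quad\Longrightarrow\quad(|v_j||\xi_j|)\in\ell^2.\tag{16}$$
Applying $I-P_i$ to (15) gives
$$b_i=\theta_i\big(b_{i+1}+\Delta_i\xi_{i+1}+(I-P_i)u_i\big).$$
As $\Delta_i$ is $\mathcal F_{i+1}$-measurable, (16) gives $(\Delta_i\xi_{i+1})\in\ell^2$. Iterating, with $\sigma_ib_i\to0$, shows that $b\in\ell^2$.

**Step 4: the likelihood determines the local mass.** Write $W_n=W_{t_n}$, and let
$$\mathcal Z_n=\int e^{-|x-Y_n|^2/2\sigma_n^2}\mu(\mathrm dx),\qquad\iota_n=-\tfrac12|W_n|^2-\log\mathcal Z_n.$$
Then $\iota_n$ is the log ratio of posterior to prior at $X$. By Bayes' rule,
$$\iota_{i+1}-\iota_i=\log\frac{\ell_{i+1}}{\ell_i}+\Theta_i,\qquad\Theta_i=\log\frac{\mathcal N(O_i;X,\tau_i^2I)}{\mathcal N(O_i;m_i,\sigma_i^2P_i+\tau_i^2I)}.$$

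Take $i$ large enough that $P_i$ has rank $k$. On the range of $P_i$, the ratio in $\Theta_i$ is the Kalman posterior divided by its prior, evaluated at $X$. It contributes
$$\tfrac k2h_i+\tfrac12|P_i\xi_i|^2-\tfrac12|P_i(\xi_{i+1}+u_i)|^2.$$
The orthogonal complement contributes $\frac12(r_i-1)|b_i|^2+\sqrt{r_i-1}\langle b_i,N_i\rangle$. Since $(I-P_i)(\xi_{i+1}+u_i)=\sqrt{r_i}\,b_i$, we obtain
$$\Theta_i=\tfrac k2h_i+\tfrac12|\xi_i|^2-\tfrac12|\xi_{i+1}|^2-\langle u_i,\xi_{i+1}\rangle-\tfrac12|u_i|^2+(r_i-1)|b_i|^2+\sqrt{r_i-1}\langle b_i,N_i\rangle.$$

The terms in $|u_i|^2$ and $|b_i|^2$ are summable. The sum of the last terms converges by (M), used under $\mathbb P$ in the filtration $\sigma(X)\vee\mathcal F_i$.

For $\langle u_i,\xi_{i+1}\rangle$ we work under $\mathbb Q$ instead. Define $v_0=0$ and $v_{i+1}=\theta_iv_i+u_i$. This sequence is adapted and lies in $\ell^2$. By (15),
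$$\langle u_i,\xi_{i+1}\rangle=\langle v_{i+1},\xi_{i+1}\rangle-\langle v_i,\xi_i\rangle+\theta_i\langle v_i,u_i\rangle+\sqrt{1-\theta_i^2}\,\langle P_iv_i,\zeta_i\rangle.$$
The sum over $i$ converges, by (16), Cauchy–Schwarz and (M).

Since $\log\ell_n$ converges, so does $\iota_n+k\log\sigma_n+\frac12|\xi_n|^2$. Equivalently, there is a random $\Psi\in(0,\infty)$ such that
$$\sigma_n^{-k}\mathcal Z_n\exp\big(\tfrac12|W_n|^2-\tfrac12|\xi_n|^2\big)\longrightarrow\Psi.\tag{17}$$

**Step 5: the sampler's mean is a projection of $Y_n$.** Let $\omega_i=P_i(W_i+\xi_i)=P_i(Y_i-m_i)/\sigma_i$. Combining (13) with $Y_{i+1}=r_i^{-1}Y_i+(1-r_i^{-1})O_i$ gives
$$\omega_{i+1}=\theta_i\omega_i-P_iu_i+\Delta_i\xi_{i+1}+\Delta_iW_{i+1}.$$
The sequences $u_i$, $\Delta_i\xi_{i+1}$, $\Delta_i$ and $b_i$ all tend to zero. With $W_n^*=\sum_{i\le n}\theta^{(n-i)/2}|W_i|$, it follows that
$$|\xi_n+P_nW_n|=|\omega_n+b_n|\le o(1)\,(1+W_n^*).\tag{18}$$
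Note that $\mathbb E[W_n^*\mid X]\le c$ for all $n$.

**Step 6: the density exists.** For $\mu$-almost every $x$, the preceding statements hold conditionally on $X=x$. Fix such an $x$ with $\mathbb P(\Omega_{\mathbb Q}\mid X=x)>0$. It remains to show that $x\in R_\mu$.

Choose a value $k$ of the limiting rank that occurs on $\Omega_{\mathbb Q}$ with positive conditional probability. Choose $\psi\in(0,\infty)$ in the support of the conditional law of $\Psi$ on that event. Let $\varepsilon>0$. By Egorov's theorem there is a subevent $\Omega'$ of positive conditional probability on which $|\Psi-\psi|\le\varepsilon$, and on which (17), the $o(1)$ in (18) and $H_n\to0$ are uniform.

Choose $M$ with $\mathbb P(W_n^*>M\mid X=x)<\mathbb P(\Omega'\mid X=x)$ for all $n$. For each $n$ separately, pick an outcome in $\Omega'$ with $W_n^*\le M$. Let $w_n$ and $\Pi_n$ be its values of $W_n$ and $P_n$, so that $|w_n|\le M$.

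Put $\nu_n=\sigma_n^{-k}\mu(x+\sigma_n\cdot)$. The measure $e^{-|z-w_n|^2/2}\nu_n(\mathrm dz)$ has two properties.

- By (17) and (18), its mass is $\psi_ne^{-|(I-\Pi_n)w_n|^2/2}$, where $\limsup|\psi_n-\psi|\le\varepsilon$.
- By (18) and $H_n\to0$, its normalisation and $\mathcal N(\Pi_nw_n,\Pi_n)$ are $o(1)$ apart in total variation once both are convolved with $\mathcal N(0,I/(r_n-1))$.

Every subsequence has a further subsequence along which $r_n$ converges and $(w_n,\Pi_n,\psi_n)\to(w,\Pi,\psi')$. Along it, characteristic functions show that the normalised measures converge weakly to $\mathcal N(\Pi w,\Pi)$. Removing the Gaussian weight, $\nu_n$ converges vaguely to $\psi'(2\pi)^{-k/2}$ times Lebesgue measure on the range of $\Pi$.

The ratios $\sigma_n/\sigma_{n+1}$ are bounded. So every limit point of $\mu(B(x,\rho))/\rho^k$ as $\rho\to0$ equals $\psi'(2\pi)^{-k/2}$ times the volume of the unit $k$-ball, for some $\psi'$ with $|\psi'-\psi|\le\varepsilon$. Since $\varepsilon$ is arbitrary, the limit exists in $(0,\infty)$. Thus $x\in R_\mu$. ∎

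### C.4 Proof of Theorem 3.1

Denote the three quantities in (6) by $I_1,I_2,I_3$, in order. We show that $I_3\le I_1\le I_2\le I_3$.

Take a Gaussian sampler on a fast schedule, and let $h=\inf h_i$. Refine the schedule so that all steps lie in $[h,2h]$, which leaves the error unchanged. By (K) and Proposition C.1,
$$\mathrm{TV}(\mathbb P,\mathbb Q)\ge1-\mathbb P(\Omega_{\mathbb Q})\ge1-\mu(R_\mu).$$
Hence $I_3\le I_1$.

Next let $\mathcal E(\nu)<\infty$, and write $\mathbb P^\nu$ for the exact chain of $\nu$. By Proposition 2.1 and Pinsker's inequality, its moment-matched sampler is arbitrarily close to $\mathbb P^\nu$ on a suitable schedule with $h_i\to\infty$. This sampler is Markov. Since $\mathrm{TV}(\mathbb P,\mathbb P^\nu)\le\mathrm{TV}(\mu,\nu)$, we get $I_1\le I_2$, even for the restricted infimum.

Finally, moving the mass outside $R_\mu$ to a single point gives a rectifiable probability measure within $1-\mu(R_\mu)$ of $\mu$. Lemma B.1 then gives $I_2\le I_3$. ∎

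### C.5 Proof of Theorem 3.2

From a countable dense family of Gaussians, select measurably a kernel within $\alpha_i+2^{-i}$ of the exact $i$th step. This defines a Gaussian sampler $\mathbb Q$. By (K) and Proposition C.1, up to null sets,
$$\Big\{\sum\alpha_i^2<\infty\Big\}\subset\Omega_{\mathbb Q}\subset\{X\in R_\mu\}.$$

Conversely, $\mu$-almost all of $R_\mu$ is covered by countably many Borel sets $E$ such that $\mu|_E\ll\nu$ for some patch $\nu$. Let $\mathbb Q$ be the moment-matched sampler of $\nu$. By Lemma B.1 and Proposition 2.1, $\mathrm{KL}(\mathbb P^\nu\|\mathbb Q)<\infty$. Therefore
$$\mathbb P|_{\{X\in E\}}\ll\mathbb P^\nu\ll\mathbb Q.$$
By (K), $\sum\alpha_i^2\le\sum H_i^2<\infty$ almost surely on $\{X\in E\}$. Taking the union over $E$ proves (7). ∎
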